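\documentclass[review]{elsarticle}

\usepackage{hyperref}
\usepackage{amsthm}
\usepackage{amssymb}
\usepackage{mathtools}

\newtheorem{Remark}{Remark}
\newtheorem{Definition}{Definition}
\newtheorem{Theorem}{Theorem}
\newtheorem{Example}{Example}
\newtheorem{Lemma}[Theorem]{Lemma}

\newcommand{\R}{\mathbb{R}}
\DeclareMathOperator{\dv}{div}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\rank}{rank}

\journal{arXiv}

\begin{document}

\begin{frontmatter}

\title{Lower Bounds for the Orthogonal Decomposition of Quadratic Vector Fields}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
Liu proved that every linear vector field is the sum of a curl-free field and a pointwise orthogonal divergence-free field, and used such decompositions to construct Lyapunov functions. It is shown here that, as the dimension $n$ grows, this theory has no simple extension to degree two. For quadratic fields, any necessary and sufficient existence condition made of finitely many polynomial equations and inequalities in the coefficients has degree $2^{\Omega(n)}$. Deciding existence is complete for the existential theory of the reals, and every nonempty compact real algebraic set is isomorphic to the set of all decompositions of some quadratic field. The fields constructed have a hyperbolic equilibrium with a single unstable eigenvalue, whereas a Hurwitz linearization makes the problem solvable in polynomial time. If the state variables may be rescaled separately, however, the problem is complete for the existential theory of the reals even for globally exponentially stable quadratic systems supplied with a quadratic Lyapunov function.
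\end{abstract}

\end{frontmatter}

\section{Introduction}\label{Sec1}

One way to look for a \emph{Lyapunov function} (LF) of a system $\dot x=f(x)$ is to write $f=-\nabla V+h$, where $h$ is divergence-free and orthogonal to $\nabla V$ at every point. Then $\dot V=-\Vert\nabla V\Vert^2$ along trajectories. Suda \cite{Suda1} calls this a \emph{strictly orthogonal Helmholtz--Hodge decomposition} and shows that it locates the limit sets of the system. Liu \cite{Liu} shows that, under further hypotheses, a component of a sublevel set of $V$ is the exact domain of attraction. The reach of the method thus depends on which fields can be decomposed.

For linear fields the answer is complete. Suda \cite{Suda2} reduced the problem to an algebraic Riccati equation with a trace condition and solved it for normal and for $2\times2$ matrices. Liu \cite[Theorem 8]{Liu} proved that it is solvable for every matrix. For nonlinear fields there are partial criteria. Suda \cite[Main Theorem C]{Suda2} found that one quadratic equation in the coefficients is sufficient for planar homogeneous quadratic fields, and Liu \cite[Theorems 3 and 4]{Liu} gave a sufficient condition in every dimension. Recently, Lee and Trutnau \cite{LT} related the decomposition to invariant measures of diffusions and extended the linear theory to any constant positive definite diffusion matrix. They also obtained uniqueness results, algebraic conditions under which a polynomial perturbation keeps the potential of a linear field, and examples with no orthogonal decomposition. It is natural to ask whether these criteria can be completed to a usable necessary and sufficient one, at least for quadratic fields.

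Lower bounds are known for the neighboring problem of deciding stability. Asymptotic stability is NP-hard to decide for cubic fields \cite{Ahmadi}, and its failure is $\exists\R$-hard for quadratic fields \cite{Bhat}. Here $\exists\R$ is the class of problems reducible in polynomial time to the real solvability of polynomial equations with integer coefficients; it contains NP. These results do not settle the present question, since an unstable field may be decomposable and a stable one may not be. We are not aware of an earlier lower bound for the decomposition problem.

In this paper we show that there is no simple criterion in degree two when the dimension $n$ is allowed to grow. The decompositions of a quadratic field can form an arbitrary nonempty compact real algebraic set, a statement in the spirit of the universality theorem of Mn\"ev \cite{Mnev}. Any exact criterion by finitely many polynomial equations and inequalities in the coefficients has degree $2^{\Omega(n)}$, and this bound needs no complexity assumption. Deciding existence is $\exists\R$-complete. The fields used for these three results have a hyperbolic equilibrium with one unstable eigenvalue. That eigenvalue is needed, because for a Hurwitz linearization there is at most one decomposition and linear algebra finds it. Orthogonality, however, depends on the units in which the states are measured. We prove that deciding whether some choice of units makes a quadratic field decomposable is $\exists\R$-complete, even when the field comes with a quadratic LF certifying global exponential stability.

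Section \ref{Sec2} turns the existence problem into finitely many algebraic equations. Section \ref{Sec3} contains the main construction and its three consequences. Stable systems and the choice of units are treated in Section \ref{Sec4}, and Section \ref{Sec5} concludes the paper.

\section{An algebraic form of the existence problem}\label{Sec2}

Throughout, a \emph{quadratic field} is the right-hand side of a system
\begin{equation}\label{QS}
\dot x=f(x)=Fx+q(x),\quad x\in\R^n,
\end{equation}
where $F\in\R^{n\times n}$ and the components of $q$ are quadratic forms. In algorithmic statements the coefficients are rational and $n$ is part of the input. We shall change coordinates often, so it is convenient to allow any constant inner product.

\begin{Definition}\label{Def1}
Let $D$ be a symmetric positive definite matrix. A \emph{$D$-potential} of $f$ is a smooth function $V$ on a ball centered at $0$ such that $V(0)=0$ and
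\begin{equation}\label{POT}
\dv(f+D\nabla V)=0,\qquad\left<\nabla V,f+D\nabla V\right>=0.
\end{equation}
An $I$-potential is simply called a \emph{potential}.
\end{Definition}

Potentials correspond to the decompositions near the origin used in \cite[Theorem 1]{Liu}, the curl-free part being $-\nabla V$. By the chain rule, an invertible linear change of coordinates $w=Tx$ turns the $D$-potentials of $f$ into the $TDT^T$-potentials of the transformed field.

We first show that only polynomials need to be considered. For linear fields and potentials on all of $\R^n$, the corresponding fact is in \cite[Theorem 3.4]{Suda2}. A related rigidity statement is that harmonic solutions of the eikonal equation are affine \cite{Teh}.

\begin{Lemma}\label{Lem1}
The $D$-potentials of \eqref{QS} are exactly the functions $V=\frac12x^TPx+W(x)$, with $P$ symmetric and $W$ a cubic form, such that
\begin{gather}
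PF+F^TP+2PDP=0,\qquad\tr(F+DP)=0,\label{RIC}\\
\left<Px,q\right>+\left<\nabla W,(F+2DP)x\right>=0,\label{C3}\\
\left<\nabla W,q+D\nabla W\right>=0,\qquad\dv(q+D\nabla W)=0.\label{C4}
\end{gather}
In particular, they satisfy \eqref{POT} on all of $\R^n$.
\end{Lemma}

\begin{proof}
To bound the degree we may assume $D=I$. Since $\dv f$ is affine, there is a polynomial $V_0$ of degree at most $3$ with $\Delta V_0=-\dv f$. If $V$ is a potential, then $u=V-V_0$ is harmonic and
\begin{equation}\label{HAR}
\Vert\nabla u\Vert^2+\left<f+2\nabla V_0,\nabla u\right>+\left<\nabla V_0,f+\nabla V_0\right>=0.
\end{equation}
For a harmonic function $v$ and a polynomial $p$ we have
\begin{equation*}
\Delta(pv)=(\Delta p)v+2\sum_i\partial_ip\,\partial_iv,\qquad\Delta(v^2)=2\sum_i(\partial_iv)^2,
\end{equation*}
and each $\partial_iv$ is harmonic. By the first identity, each application of $\Delta$ lowers the degree of the polynomial factors, so $\Delta^3$ annihilates the second term of \eqref{HAR}. It also annihilates the third term, which is a polynomial of degree at most $4$. The second identity then gives $8\sum_{i,j,k,l}(\partial_i\partial_j\partial_k\partial_lu)^2=0$. Hence $V$ is a polynomial of degree at most $3$.

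The orthogonality condition at $x=0$ gives $\nabla V(0)=0$, so $V$ has the stated form. For such a $V$ and any $D$, equations \eqref{RIC}--\eqref{C4} are the homogeneous parts of \eqref{POT}.
\end{proof}

We write $\mathcal V(f)$ for the set of potentials of $f$, regarded as an algebraic subset of the space of polynomials of degree at most $3$. Call $q$ \emph{conservative} if $\dv q=0$ and $\left<Ex,q(x)\right>\equiv0$ for some symmetric positive definite $E$. This property is preserved by linear changes of coordinates, and it removes the cubic term.

\begin{Lemma}\label{Lem2}
If $q$ is conservative, then the $D$-potentials of \eqref{QS} are exactly the forms $\frac12x^TPx$ such that $P$ is symmetric, solves \eqref{RIC}, and satisfies $\left<Px,q(x)\right>\equiv0$.
\end{Lemma}

\begin{proof}
The field $q$ is divergence-free and tangent to the boundary of the ellipsoid $\Omega=\{x:x^TEx\le1\}$. Thus $\int_\Omega\left<\nabla W,q\right>=\int_\Omega\dv(Wq)=0$. Integrating the first equation of \eqref{C4} gives $\int_\Omega\left<\nabla W,D\nabla W\right>=0$, so $W=0$. The claim now follows from Lemma \ref{Lem1}.
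\end{proof}

When $F$ is Hurwitz and $D$ is given, the problem is easy. The first assertion of the next lemma is known \cite{Liu,LT}; we include its proof for completeness.

\begin{Lemma}\label{Lem3}
Let $F$ be Hurwitz. The only symmetric solution of \eqref{RIC} is $P=\Sigma^{-1}$, where $\Sigma$ is the unique solution of the Lyapunov equation
\begin{equation}\label{LYA}
F\Sigma+\Sigma F^T=-2D,
\end{equation}
and is positive definite. There is at most one $D$-potential. For rational $f$ and $D$, it can be computed, or shown not to exist, in polynomial time.
\end{Lemma}

\begin{proof}
Let $P$ solve \eqref{RIC}. If $Pv=0$, then $PFv=0$, so $\ker P$ is $F$-invariant. In an adapted orthonormal basis, $P=\diag(0,P_2)$ with $P_2$ invertible, and $F$ is block triangular with diagonal blocks $F_1,F_2$. Writing $D_2$ for the lower right block of $D$, we have
\begin{equation*}
P_2F_2+F_2^TP_2+2P_2D_2P_2=0.
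\end{equation*}
Multiplying by $P_2^{-1}$ and taking traces gives $\tr(F_2+D_2P_2)=0$. The trace condition in \eqref{RIC} therefore says $\tr F_1=0$. As $F$ is Hurwitz, this forces $\ker P=\{0\}$, and then $P^{-1}$ solves \eqref{LYA}. Conversely, \eqref{LYA} has the unique solution $\Sigma=2\int_0^\infty e^{tF}De^{tF^T}\mathrm dt$. It is positive definite, and its inverse solves \eqref{RIC} by the same computation.

The eigenvalues of $A=F+2DP=-\Sigma F^T\Sigma^{-1}$ have positive real parts. A cubic form with $\left<\nabla W,Ax\right>\equiv0$ is constant along the trajectories of $\dot x=Ax$. These tend to $0$ as $t\to-\infty$, so the form vanishes. Thus $W\mapsto\left<\nabla W,Ax\right>$ is invertible on cubic forms, and \eqref{C3} determines $W$. The algorithm solves these linear systems, which have polynomial size, and checks \eqref{C4}.
\end{proof}

\begin{Example}\label{Exa1}
For the globally asymptotically stable field $f=(-x_1,-x_2+x_1^2)^T$ and $D=I$, we get $P=I$ and $W=-\frac13x_1^2x_2$. Then $\dv(q+\nabla W)=-\frac23x_2\not\equiv0$, so $f$ has no potential. In particular, $f$ is not of the special form that Remark 1 of \cite{Liu} asks about. Other fields without a potential are given in \cite{LT}.
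\end{Example}

\section{Lower bounds for quadratic systems}\label{Sec3}

Let $\mathcal S$ be the class of quadratic fields for which $q$ is conservative and $F$ is symmetric, invertible, and has exactly one positive eigenvalue, counted with multiplicity. All fields constructed in this section belong to $\mathcal S$.

\subsection{The construction}

The starting point is that, for $F=-I$ and $D=I$, the Riccati equation in \eqref{RIC} says that $P$ is an orthogonal projection. We shall use $q$ to make $P$ block diagonal in an oblique system of coordinates. The angles between the blocks then impose bilinear equations on them. Finally, one unstable direction fixes the rank of $P$ through the trace condition.

Fix integers $K,N\ge1$, $M\ge3$ and $0\le\rho<KN$. A \emph{slot} is a pair $(i,a)$ with $1\le i\le K$ and $1\le a\le M$. A \emph{constraint} consists of an ordered pair of slots $(i,a),(j,b)$ and a matrix $C\in\R^{N\times N}$ of operator norm less than $1$. Here $i=j$ is allowed. Suppose we are given a list of constraints in which no slot is used twice. Let $\mathcal Z$ be the set of tuples $(\Pi_1,\dots,\Pi_K)$ of orthogonal projections of $\R^N$ such that
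\begin{equation}\label{PROJ}
\sum_{i=1}^K\rank\Pi_i=\rho,\qquad\Pi_iC\Pi_j=0\quad\text{for every constraint}.
\end{equation}
The bound on the norms is harmless, since $C$ can be scaled without changing $\mathcal Z$.

Take a variable $w_{ia}\in\R^N$ for each slot, two scalar variables $r,s$, and a variable $y\in\R^L$, where $L\ge K(M-1)$ is arbitrary. Label $K(M-1)$ of the coordinates of $y$ as $y_{ia}$, with $1\le i\le K$ and $1\le a<M$. Put $\tau=M(KN-\rho)\ge3$ and consider the system
\begin{equation}\label{SYS}
\begin{split}
\dot w_{ia}&=-w_{ia}+y_{ia}w_{i,a+1}-y_{i,a-1}w_{i,a-1},\\
\dot y&=-(\tau+1)y,\\
\dot r&=(\tau+2)r+y_{11}s,\\
\dot s&=-2s-y_{11}r,
\end{split}
\end{equation}
in which terms with an index out of range are omitted.

Let $\Gamma$ be the symmetric block matrix, indexed by the slots, defined as follows. Its diagonal blocks equal $I$. For each constraint it has the block $C$ in position $((i,a),(j,b))$ and the block $C^T$ in the transposed position. All other blocks vanish. As no slot is used twice and $\Vert C\Vert<1$, the matrix $\Gamma$ is positive definite. Choose any square matrix $T$ with $TT^T=\Gamma$, substitute $w=Tz$, and let $f$ be the field \eqref{SYS} written in the coordinates $x=(z,y,r,s)$. Its dimension is $KMN+L+2$.

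\begin{Theorem}\label{Thm4}
The field $f$ belongs to $\mathcal S$, and its potentials are exactly the functions
\begin{equation}\label{VPI}
V=\frac12\sum_{i,a}w_{ia}^T\Pi_iw_{ia}+\frac{\tau+1}{2}\Vert y\Vert^2,\qquad(\Pi_1,\dots,\Pi_K)\in\mathcal Z.
\end{equation}
\end{Theorem}

\begin{proof}
In both systems of coordinates the linear part is
\begin{equation*}
F=\diag\left(-I,\,-(\tau+1)I,\,\tau+2,\,-2\right).
\end{equation*}
The quadratic part of \eqref{SYS} is divergence-free and conserves $\Vert w\Vert^2+\Vert y\Vert^2+r^2+s^2$. Hence $f\in\mathcal S$ and Lemma \ref{Lem2} applies.

Let $V=\frac12x^TPx$ be a potential. Since $F$ is symmetric, the Riccati equation with $D=I$ reads $(F+2P)^2=F^2$. Thus $F+2P$, and with it $P$, commutes with $F^2$. The numbers $1,\tau+1,\tau+2,2$ are distinct, so $V$ has no cross terms between $z,y,r$ and $s$.

We now pass to the coordinates $(w,y,r,s)$. There $V$ is a $D$-potential for $D=\diag(\Gamma,I,1,1)$, and its matrix has the form $\diag(P_w,P_y,p_r,p_s)$. The Riccati equation becomes
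\begin{equation}\label{BLK}
P_w\Gamma P_w=P_w,\quad P_y^2=(\tau+1)P_y,\quad p_r\in\{0,-\tau-2\},\quad p_s\in\{0,2\}.
\end{equation}
Write the first line of \eqref{SYS} as $\dot w=-w+\sum y_{ia}J_{ia}w$. The matrix $J_{ia}$ is skew-symmetric, and $J_{ia}w$ has the entry $w_{i,a+1}$ in slot $(i,a)$, the entry $-w_{ia}$ in slot $(i,a+1)$, and zeros elsewhere. The last condition of Lemma \ref{Lem2} is
\begin{equation}\label{CON}
\sum_{i,\,a<M}y_{ia}\left<P_ww,J_{ia}w\right>+(p_r-p_s)y_{11}rs\equiv0.
\end{equation}
It holds if and only if $p_r=p_s$ and $P_w$ commutes with every $J_{ia}$. By \eqref{BLK} we get $p_r=p_s=0$.

The matrix $-J_{ia}^2$ is the coordinate projection onto the slots $(i,a)$ and $(i,a+1)$. Since $M\ge3$, products and differences of these projections give the projection onto any single slot. Hence $P_w$ is block diagonal. Commutation with $J_{ia}$ then says that its blocks at $(i,a)$ and $(i,a+1)$ agree. Call their common value $\Pi_i$. The diagonal blocks of $P_w\Gamma P_w=P_w$ give $\Pi_i^2=\Pi_i$, and the other blocks give $\Pi_iC\Pi_j=0$ for every constraint.

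It remains to use the trace condition. We have $\tr(\Gamma P_w)=M\sum_i\rank\Pi_i$, and the eigenvalues of $P_y$ lie in $\{0,\tau+1\}$. So the condition is
\begin{equation}\label{TRC}
M\Big(KN-\sum_i\rank\Pi_i\Big)+(\tau+1)\dim\ker P_y=\tau.
\end{equation}
Both terms on the left are nonnegative. Therefore $\ker P_y=\{0\}$, that is, $P_y=(\tau+1)I$, and $\sum_i\rank\Pi_i=\rho$. Thus $V$ has the form \eqref{VPI}. Conversely, every function \eqref{VPI} satisfies \eqref{BLK}--\eqref{TRC}, so it is a potential by Lemma \ref{Lem2}.
\end{proof}

\begin{Example}\label{Exa2}
Given a graph on $K$ vertices, take $N=1$, $M=\max(3,K)$, and one constraint with $C=\frac12$ for each edge. Each $\Pi_i$ is $0$ or $1$, and the potentials of $f$ correspond to the independent sets of size $\rho$.
\end{Example}

\subsection{The set of potentials}

If $K=\rho=1$ and $N\ge2$, then $\Pi_1=vv^T$ for a unit vector $v$, and a constraint says $v^TCv=0$. By taking $M$ large we can impose any finite system of homogeneous quadratic equations on $v$. This leads to the following universality theorem.

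\begin{Theorem}\label{Thm5}
For every nonempty compact real algebraic set $Z\subset\R^d$ there exist a field $f\in\mathcal S$ and a polynomial bijection $Z\to\mathcal V(f)$ whose inverse is the restriction of a linear map.
\end{Theorem}

\begin{proof}
We use the following case of Schm\"udgen's theorem \cite{Schm}: a polynomial that is strictly positive on a compact real algebraic set agrees on that set with a sum of squares of polynomials. For large $\kappa$ it gives polynomials $\psi_j$ with $\kappa-\Vert\xi\Vert^2=\sum_{j=1}^m\psi_j(\xi)^2$ on $Z$. Put $c=(1+\kappa)^{-1/2}$ and
\begin{equation*}
\eta(\xi)=c\,(1,\xi,\psi_1(\xi),\dots,\psi_m(\xi))\in\R^e,\qquad e=1+d+m,
\end{equation*}
with coordinates numbered from $0$. The image $Z'=\eta(Z)$ is an algebraic set that lies in the unit sphere and in the hyperplane $\eta_0=c$.

Homogenize the equations of $Z'$ by means of $\eta_0/c$, and add the equation $\eta_0^2=c^2\Vert\eta\Vert^2$. The added equation excludes nonzero solutions with $\eta_0=0$. Hence the solutions are exactly the real multiples of points of $Z'$. Summing the squares of these equations, multiplied by suitable powers of $\Vert\eta\Vert^2$, we obtain a single form $G$ of even degree $2k$ with the same zeros.

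Identify $\R^N$ with $(\R^e)^{\otimes k}$ and require the following quadratic forms in $v\in\R^N$ to vanish:
\begin{enumerate}[1)]
\item the squares of the linear forms expressing that $v$ is a symmetric tensor;
\item the $2\times2$ minors of $v$, viewed as an $e\times e^{k-1}$ matrix;
\item a quadratic form whose value at $\eta^{\otimes k}$ is $G(\eta)$ for all $\eta$.
\end{enumerate}
The unit solutions of 1) and 2) are the tensors $\pm\eta^{\otimes k}$ with $\Vert\eta\Vert=1$. With 3) added, they are the tensors $\pm\eta(\xi)^{\otimes k}$ with $\xi\in Z$.

Apply Theorem \ref{Thm4} with $K=\rho=1$ to these equations. The potentials are parametrized by $\Pi_1=vv^T$ with $v=\eta(\xi)^{\otimes k}$, which is polynomial in $\xi$. Conversely, $\xi_i=c^{-2k}v_{00\cdots0}\,v_{i0\cdots0}$ is a fixed multiple of an entry of $\Pi_1$, and $\Pi_1$ is a block of the Hessian of $V$ with respect to $w$.
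\end{proof}

\subsection{The degree of an exact criterion}

Theorem 8 of \cite{Liu} says that linear fields need no condition on their coefficients, and the planar condition in \cite{Suda2} has degree two. By an \emph{exact criterion in dimension $n$} we mean a finite Boolean combination of real polynomial equations and inequalities in the coefficients of a quadratic field $f$ on $\R^n$ that holds if and only if $f$ has a potential. The number of polynomials is not restricted.

\begin{Theorem}\label{Thm6}
For $n\ge48$, every exact criterion in dimension $n$ contains a polynomial of degree at least $2^{\lfloor(n-2)/23\rfloor-3}$. This remains true if the criterion is only required to be correct for $f\in\mathcal S$.
\end{Theorem}

\begin{proof}
Take $K=\rho=\lfloor(n-2)/23\rfloor\ge2$, $N=3$, $M=6$ and $L=n-18K-2\ge5K$. Number the coordinates of $\R^3$ by $0,1,2$, and put
\begin{equation*}
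\gamma(\theta)=(1,\cos\theta,\sin\theta)^T,\qquad\Lambda=\diag(1,-1,-1),\qquad e_0=(1,0,0)^T.
\end{equation*}
We impose three kinds of constraints.

First, for each $i$ we require $\Pi_i(\frac12\Lambda)\Pi_i=0$. A subspace on which the form $\Lambda$ vanishes meets the plane $v_0=0$ only in $0$, so $\rank\Pi_i\le1$. The ranks add up to $K$, and therefore $\Pi_i=\frac12\gamma(\theta_i)\gamma(\theta_i)^T$ for some $\theta_i\in\R/2\pi\mathbb Z$.

Second, between $i$ and $i+1$ we impose the two constraints given by small multiples of the bilinear forms
\begin{equation*}
u_1v_1+u_2v_2-u_1v_0,\qquad u_1v_2-u_2v_1-u_2v_0.
\end{equation*}
At $u=\gamma(\theta_i)$ and $v=\gamma(\theta_{i+1})$ these equal $\cos(\theta_{i+1}-\theta_i)-\cos\theta_i$ and $\sin(\theta_{i+1}-\theta_i)-\sin\theta_i$. So the two constraints say $\theta_{i+1}=2\theta_i$.

Third, let $\alpha,\beta$ be two angles and put $C_\alpha=\frac12\Lambda\gamma(\alpha)e_0^T$. We require $\Pi_1C_\alpha\Pi_1=0$ and $\Pi_KC_\beta\Pi_K=0$. Since $\gamma(\theta)^TC_\alpha\gamma(\theta)=\frac12(1-\cos(\theta-\alpha))$, these constraints say $\theta_1=\alpha$ and $\theta_K=\beta$.

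Each index $i$ uses six slots. Theorem \ref{Thm4} gives fields $f_{\alpha,\beta}\in\mathcal S$ on $\R^n$ such that
\begin{equation}\label{CUR}
f_{\alpha,\beta}\text{ has a potential}\iff\beta\equiv2^{K-1}\alpha\pmod{2\pi}.
\end{equation}
On the two slots of a constraint with matrix $C$, choose the block of $T$ to be
\begin{equation*}
\begin{pmatrix}I&0\\C^T&(I-C^TC)^{1/2}\end{pmatrix}.
\end{equation*}
The matrix $C_\alpha^TC_\alpha=\frac12e_0e_0^T$ does not depend on $\alpha$. Hence the entries of $T$ and $T^{-1}$ are trigonometric polynomials of degree at most $1$ in $\alpha$ and $\beta$. The only coefficients of $f_{\alpha,\beta}$ that vary are entries of the matrices $T^{-1}J_{ia}T$, and these have degree at most $2$.

Suppose that all polynomials of a criterion have degree at most $\delta$. Evaluated at $f_{\alpha,\beta}$, they become trigonometric polynomials
\begin{equation}\label{TRI}
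\sum_{j,k}a_{jk}e^{\mathrm i(j\alpha+k\beta)},\qquad|j|\le2\delta.
\end{equation}
Consider those that are not identically zero. If none of them vanished on the whole curve \eqref{CUR}, each would have finitely many zeros on it, and all would be nonzero at some point of the curve. The criterion would then have a constant truth value near that point, contradicting \eqref{CUR}.

So some nonzero sum \eqref{TRI} vanishes identically after the substitution $\beta=2^{K-1}\alpha$. This requires two different pairs $(j,k)$ with the same value of $j+2^{K-1}k$. Their first entries differ by a nonzero multiple of $2^{K-1}$, whence $4\delta\ge2^{K-1}$.
\end{proof}

\begin{Remark}\label{Rem1}
The growth in Theorem \ref{Thm6} is of the right type. The equations of Lemma \ref{Lem1} have degree two and $O(n^3)$ unknowns. Eliminating $k$ existentially quantified variables from such equations produces polynomials of degree $2^{O(k)}$ \cite{BPR}, so an exact criterion of degree $2^{O(n^3)}$ exists. For Hurwitz $F$, Lemma \ref{Lem3} and Cramer's rule give a criterion whose degree is polynomial in $n$.
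\end{Remark}

\subsection{The complexity of deciding existence}

We use the theorem of Abrahamsen, Adamaszek and Miltzow \cite{AAM} that the following problem, called ETR-INV, is $\exists\R$-complete. Given equations of the forms $\xi_i=1$, $\xi_i+\xi_j=\xi_k$ and $\xi_i\xi_j=1$, decide whether they have a common solution in $[\frac12,2]^d$.

\begin{Theorem}\label{Thm7}
Deciding whether a quadratic field with rational coefficients has a potential is $\exists\R$-complete. It remains $\exists\R$-hard on the class $\mathcal S$.
\end{Theorem}

\begin{proof}
Membership in $\exists\R$ follows from Lemma \ref{Lem1}. Given an instance of ETR-INV, let $v=(\xi_0,\xi_1,\dots,\xi_d,t_1,\dots,t_d)$. Replace its three kinds of equations by
\begin{equation}\label{HOM1}
\xi_0(\xi_i-\xi_0)=0,\qquad\xi_0(\xi_i+\xi_j-\xi_k)=0,\qquad\xi_i\xi_j-\xi_0^2=0,
\end{equation}
respectively, and add
\begin{equation}\label{HOM2}
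(2\xi_i-\xi_0)(2\xi_0-\xi_i)-t_i^2=0,\qquad i=1,\dots,d.
\end{equation}
If $\xi_0=0$, then \eqref{HOM2} forces $v=0$. If $\xi_0=1$, then \eqref{HOM2} can be solved for $t_i$ exactly when $\xi_i\in[\frac12,2]$. So the instance is solvable if and only if \eqref{HOM1} and \eqref{HOM2} have a unit solution.

Each of these equations can be written as $v^TBv=0$, where $B$ is an integer matrix, not necessarily symmetric, whose entries have absolute values adding up to at most $10$. Apply Theorem \ref{Thm4} with $K=\rho=1$, $N=2d+1$, the matrices $C=B/16$, and $M$ equal to $3$ plus twice the number of equations. The resulting field has a potential if and only if the instance is solvable.

It remains to make the coefficients rational. The matrix $16\Gamma$ is a symmetric integer matrix of order $n_1=MN$. Its diagonal entries are $16$, and in each row the absolute values of the other entries add up to at most $10$. It is therefore a sum of $n_2\le16n_1$ matrices $uu^T$, with $u$ of the form $e_k\pm e_l$ or $e_k$: use vectors of the first kind to produce the off-diagonal entries, and vectors of the second kind to fill up the diagonal. The vectors $u/4$ are the columns of a rational $n_1\times n_2$ matrix $R$ with $RR^T=\Gamma$.

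Put $R^+=R^T\Gamma^{-1}$, and write the first line of \eqref{SYS} as $\dot w=\Phi(w,y)$. Replace that line by
\begin{equation*}
\dot\zeta=R^+\Phi(R\zeta,y)-(\tau+1)(I-R^+R)\zeta,\qquad\zeta\in\R^{n_2},
\end{equation*}
and keep the equations for $y\in\R^{M-1}$, $r$ and $s$. This field is rational and can be computed in polynomial time.

Let $(O_1,O_2)$ be an orthogonal matrix such that the columns of $O_2$ span $\ker R$, and write $\zeta=O_1z+O_2y'$. Then $T=RO_1$ is square and $TT^T=\Gamma$. Moreover, $w=R\zeta=Tz$ satisfies $\dot w=\Phi(w,y)$, and $\dot y'=-(\tau+1)y'$. After this orthogonal change of coordinates, the rational field is thus the field of Theorem \ref{Thm4} with $y'$ appended to $y$. Orthogonal changes of coordinates preserve both potentials and the class $\mathcal S$, which completes the proof.
\end{proof}

\section{Existence after rescaling for stable systems}\label{Sec4}

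By Lemma \ref{Lem3}, it is easy to test whether an exponentially stable quadratic system has a potential in the given coordinates. If the test fails, one may change the units of the state variables and try again. This is natural, since the Euclidean inner product adds quantities that may have different physical dimensions.

Let $\mathcal U(f)$ be the set of positive diagonal matrices $D$ such that $f$ has a potential in the coordinates $D^{-1/2}x$, or equivalently, such that $f$ has a $D$-potential. By a \emph{stability certificate} we mean a positive definite quadratic form with rational coefficients whose derivative along $f$ is a negative definite quadratic form. A certificate can be checked in polynomial time, and it implies that the origin is globally exponentially stable.

The idea is that $q$ imposes linear equations on $P$, while the requirement that $D$ be diagonal imposes, through \eqref{LYA}, linear equations on $P^{-1}$. We first show that two such kinds of equations can express any polynomial system.

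\begin{Definition}\label{Def2}
A \emph{network} on positive unknowns $p_0,\dots,p_N$ is a finite list of relations, each of which is a \emph{series relation} $p_a+p_b=p_c$ or a \emph{parallel relation} $p_a^{-1}+p_b^{-1}=p_c^{-1}$. The indices need not be distinct. A \emph{relaxed solution} is a positive vector that satisfies every series relation and satisfies $p_c<p_a$ for every parallel relation.
\end{Definition}

\begin{Lemma}\label{Lem8}
Let $Z\subset\R^d$ be defined by finitely many polynomial equations with integer coefficients. There is a network that has a rational relaxed solution and whose solution set is homeomorphic to $Z\times\R$. For equations of degree at most two, the network and the relaxed solution can be computed in polynomial time.
\end{Lemma}

\begin{proof}
The solution set of a network is invariant under positive scaling. So it suffices to make the set of solutions with $p_0=1$ homeomorphic to $Z$.

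Every real $\xi_i$ can be written in exactly one way as $a_i-b_i$ with $a_i,b_i>0$ and $a_ib_i=1$, and $a_i,b_i$ depend continuously on $\xi_i$. Substitute this into each equation, move the negative terms to the other side, and add $1$ to both sides. Each side can now be computed from $p_0,a_i,b_i$ by additions and multiplications. Introduce a positive unknown for the result of each step, and identify the two unknowns that represent the two sides. All conditions then have the form $a+b=c$ or $ab=c$.

The additions are series relations. A multiplication $ab=c$ is equivalent to $\mu^2=ab$ and $\mu^2=cp_0$, with a new positive unknown $\mu$. Clearing denominators shows that, for positive numbers,
\begin{equation*}
\mu^2=ab\iff\left(\mu^{-1}+a^{-1}\right)^{-1}+\left(\mu^{-1}+b^{-1}\right)^{-1}=\mu.
\end{equation*}
With two more unknowns, the right side consists of two parallel relations and one series relation. Every unknown introduced is a uniquely determined continuous function of $\xi\in Z$. Hence the solution set is as required. For equations of degree at most two the network has polynomial size, the integer coefficients being built by repeated doubling.

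By homogeneity, the strict inequalities defining a relaxed solution can be replaced by $p_j\ge1$ and $p_a-p_c\ge1$. Linear programming then finds a rational relaxed solution in polynomial time, or shows that there is none. Every solution is a relaxed solution, so in the second case $Z$ is empty. In that case we use instead the network
\begin{equation*}
p_0+p_0=p_1,\qquad p_0+p_1=p_2,\qquad p_2^{-1}+p_2^{-1}=p_0^{-1},
\end{equation*}
which has no solution and has the relaxed solution $(1,2,3)$.
\end{proof}

We now realize a network by a stable system. A series relation is represented by the nonlinearity of Euler's rigid body equations, and a parallel relation by a linear block.

\begin{Theorem}\label{Thm9}
The following statements hold.
\begin{enumerate}[1)]
\item For every set $Z\subset\R^d$ defined by polynomial equations with integer coefficients, there is a rational quadratic field $f$ with a stability certificate such that $\mathcal U(f)$ is homeomorphic to $Z\times\R^4$.
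\item Given a rational quadratic field $f$ together with a stability certificate, deciding whether $\mathcal U(f)\ne\emptyset$ is $\exists\R$-complete.
\end{enumerate}
\end{Theorem}

\begin{proof}
Take the network of Lemma \ref{Lem8}. Denote the indices $a,b,c$ of its $\ell$-th relation by $a(\ell,1),a(\ell,2),a(\ell,3)$, and abbreviate $p_{\ell i}=p_{a(\ell,i)}$. Introduce scalar states $s_1,s_2,s_3$ and $w_0,\dots,w_N$, and a state $u_\ell\in\R^3$ for each relation. Consider
\begin{equation}\label{STA}
\begin{split}
\dot s_i&=-s_i,\\
\dot w_a&=-w_a-\sum_{(\ell,i):\,a(\ell,i)=a}s_iu_{\ell i},\\
\dot u_{\ell i}&=-u_{\ell i}+s_iw_{a(\ell,i)}+\phi_{\ell i}(u_\ell),
\end{split}
\end{equation}
where
\begin{equation*}
\phi_\ell(u)=\begin{cases}(u_2u_3,\,u_1u_3,\,-u_1u_2)^T&\text{for a series relation},\\(0,\,0,\,-2u_1)^T&\text{for a parallel relation}.\end{cases}
\end{equation*}
Let $x$ be the coordinates obtained from $(s,w,u)$ by replacing $u_\ell$ with $Su_\ell$ for each parallel relation, where
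\begin{equation*}
S=\begin{pmatrix}1&0&0\\-1&1&1\\-1&-1&1\end{pmatrix}.
\end{equation*}
The field $f$ is \eqref{STA} written in the coordinates $x$. We carry out the computations in the coordinates $(s,w,u)$, and $F$ and $q$ refer to those coordinates.

For positive vectors $p$ and $\sigma=(\sigma_1,\sigma_2,\sigma_3)$, put
\begin{equation*}
V_{p,\sigma}=\frac12\Big(\sum_i\sigma_is_i^2+\sum_ap_aw_a^2+\sum_{\ell,i}p_{\ell i}u_{\ell i}^2\Big).
\end{equation*}
Along \eqref{STA} the terms $s_iw_au_{\ell i}$ cancel, and
\begin{equation}\label{DER}
\dot V_{p,\sigma}=-2V_{p,\sigma}+\sum_{\text{series}}(p_{\ell1}+p_{\ell2}-p_{\ell3})u_{\ell1}u_{\ell2}u_{\ell3}-2\sum_{\text{parallel}}p_{\ell3}u_{\ell1}u_{\ell3}.
\end{equation}
Let $p$ be the rational relaxed solution and $\sigma=(1,1,1)$. The cubic terms in \eqref{DER} vanish. The remaining form is negative definite, because $p_{\ell3}^2<p_{\ell1}p_{\ell3}$ for each parallel relation. So $V_{p,\sigma}$ is a stability certificate and $F$ is Hurwitz. Since $\dv q=0$, it also follows that $q$ is conservative.

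Next let $D\in\mathcal U(f)$, and let $\hat D$ be the corresponding matrix in the coordinates $(s,w,u)$. Both $\hat D$ and $F$ are block diagonal, with a scalar block for each $s_i$ and each $w_a$, and a $3\times3$ block for each $u_\ell$. The unique solution $\Sigma$ of $F\Sigma+\Sigma F^T=-2\hat D$ has the same block structure. By Lemmas \ref{Lem2} and \ref{Lem3}, the $\hat D$-potential is
\begin{equation*}
V=\frac12\Big(\sum_i\sigma_is_i^2+\sum_ap_aw_a^2+\sum_\ell u_\ell^TP_\ell u_\ell\Big)
\end{equation*}
for some $\sigma_i,p_a>0$ and some positive definite matrices $P_\ell$, and it satisfies
\begin{equation*}
0\equiv\left<\nabla V,q\right>=\sum_{\ell,i}s_iw_{a(\ell,i)}\big((P_\ell u_\ell)_i-p_{\ell i}u_{\ell i}\big)+\sum_{\text{series}}\left<P_\ell u_\ell,\phi_\ell(u_\ell)\right>.
\end{equation*}
No two summands have a monomial in common, so each of them vanishes. The first sum gives $P_\ell=\diag(p_{\ell1},p_{\ell2},p_{\ell3})$, that is, $V=V_{p,\sigma}$. The second sum then shows that $p$ satisfies all series relations.

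Conversely, let $p,\sigma$ be positive and let $p$ satisfy the series relations. By \eqref{DER}, $q$ conserves $V_{p,\sigma}$. Let $\Sigma$ be the inverse of the Hessian of $V_{p,\sigma}$. By Lemmas \ref{Lem2} and \ref{Lem3}, $V_{p,\sigma}$ is a $\hat D$-potential for a positive definite $\hat D$ if and only if $\hat D=-\frac12(F\Sigma+\Sigma F^T)$. We compute this matrix block by block. Outside the parallel blocks $F=-I$, so there it equals $\Sigma$, which is positive and diagonal. On a parallel block, with $b_i=p_{\ell i}^{-1}$, it equals
\begin{equation*}
\hat D_\ell=\begin{pmatrix}b_1&0&b_1\\0&b_2&0\\b_1&0&b_3\end{pmatrix}.
\end{equation*}
In the coordinates $x$ this block becomes
\begin{equation*}
S\hat D_\ell S^T=\begin{pmatrix}b_1&0&0\\0&b_3-b_1+b_2&b_3-b_1-b_2\\0&b_3-b_1-b_2&b_3-b_1+b_2\end{pmatrix}.
\end{equation*}
It is diagonal exactly when $b_1+b_2=b_3$, which is the parallel relation. In that case it equals $\diag(b_1,2b_2,2b_2)$ and is positive definite.

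We have shown that $(p,\sigma)\mapsto D$ is a bijection from the product of the solution set of the network with $(0,\infty)^3$ onto $\mathcal U(f)$. This map is continuous, and so is its inverse, which is obtained by solving the Lyapunov equation. Together with Lemma \ref{Lem8}, this proves 1).

For 2), membership in $\exists\R$ follows from Lemma \ref{Lem1}, with the diagonal entries of $D$ as additional positive unknowns. For hardness, apply the construction to equations \eqref{HOM1} and \eqref{HOM2} with $\xi_0=1$. They have degree at most two, so the field and its certificate are computed in polynomial time.
\end{proof}

\begin{Remark}\label{Rem2}
The restriction to diagonal changes of coordinates matters. Suppose that \eqref{QS} is globally exponentially stable. A $D$-potential is defined on $\R^n$ and does not increase along trajectories, so it is nonnegative and its cubic part vanishes. By Lemmas \ref{Lem1} and \ref{Lem3}, a $D$-potential then exists for some positive definite $D$ if and only if $\dv q=0$ and there is a symmetric $P$ with
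\begin{equation*}
P\succ0,\qquad PF+F^TP\prec0,\qquad\left<Px,q(x)\right>\equiv0.
\end{equation*}
Thus, for these systems, the problem is one of linear algebra in fixed coordinates and a linear matrix inequality under arbitrary linear changes of coordinates. The $\exists\R$-complete problem of choosing units lies between the two.
\end{Remark}

\section{Conclusions}\label{Sec5}

This paper has examined how far the existence theory of orthogonal decompositions extends beyond linear systems. For quadratic fields of growing dimension, and already with one unstable eigenvalue, the set of decompositions is universal, exact polynomial criteria have exponential degree, and existence is $\exists\R$-complete. Consequently, unless $\mathrm P=\exists\R$, every sufficient condition that can be tested in polynomial time misses some decomposable quadratic fields. For globally exponentially stable quadratic systems the problem is easy in fixed coordinates, but it is $\exists\R$-complete when the units of the states are to be chosen. We leave open the complexity of the problem under arbitrary linear changes of coordinates for stable systems of degree three or more.

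\end{document}
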